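# On the posterior distribution of a first-exit boundary under Brownian priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $n$ independent first-exit times of a Brownian motion over an unknown boundary, censored at a fixed time $T$. The boundary is given a Brownian or Ornstein–Uhlenbeck prior, started in a compact subset of $(0,\infty)$. Such boundaries are too rough for the theory of exit densities, so the standard proofs of posterior consistency are not available. We prove that, if the true boundary is Lipschitz and positive at zero, the exact posterior and its mean converge at the rate $(1+nF_0(t))^{-1/2}$, up to a power of $\log n$, simultaneously for all $t\le T$. Here $F_0$ is the true exit distribution. Wherever $F_0(t)\ge 1/n$, this rate is locally minimax up to logarithmic factors. The proof rests on a maximum principle for the likelihood, which follows from total positivity and needs no densities.

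**Keywords** Bayes estimator · Inverse first-passage problem · Maximum principle · Posterior contraction · Total positivity

## 1 Introduction

A default or a nerve impulse is often modelled as the moment at which a diffusion reaches a threshold. These moments are recorded, while the paths and the threshold stay hidden. Recovering the threshold is then a nonlinear statistical inverse problem.

Let $W$ be a standard Brownian motion and let $b$ be continuous on $[0,T]$ with $b(0)>0$. Put

$$\tau_b=\inf\{t\le T\mid W(t)\ge b(t)\},\qquad \inf\emptyset=\infty .\tag{1}$$

The law $F_b$ of $\tau_b$ lives on $(0,T]\cup\{\infty\}$, and its only atom is at $\infty$. With $\Phi$ the normal distribution function, the master equation (see Peskir 2002) can be written as

$$H_b(t,x):=P(\tau_b>t,\,W(t)\le x)=\Phi\Big(\frac{x}{\sqrt t}\Big)-\int_0^t\Phi\Big(\frac{x-b(u)}{\sqrt{t-u}}\Big)\,dF_b(u).\tag{2}$$

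Much is known about finding $b$ from $F_b$. Existence and uniqueness are treated by Anulova (1980), Chen et al. (2011), Ekström and Janson (2016) and Klump (2022), regularity by Chen et al. (2021), and numerical schemes by Zucca and Sacerdote (2009).

Gür and Pötzelberger (2020) study the statistical problem, in which only a sample $\tau_1,\dots,\tau_n$ is given. They compare an estimator based on the master equation with a Bayes estimator, and ask whether likelihood methods can compete. They note that no theory exists for the Bayes estimator. In their simulations it has a strong positive bias, both under a shrinkage prior and under discretized Ornstein–Uhlenbeck priors.

For Brownian and Ornstein–Uhlenbeck priors even consistency is not obvious. The general theory of contraction (Ghosal et al. 2000; van der Vaart and van Zanten 2008) needs prior mass on Kullback–Leibler neighbourhoods of the truth. Continuous exit densities exist for boundaries with Hölder exponent above $1/2$ (Taillefumier and Magnasco 2012; Lee 2016), but these have prior probability zero. Indeed, for exit from an interval moved by a sufficiently strong Brownian noise, Krylov (2013) proved that the exit law is singular.

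In this paper we show that, for a Lipschitz true boundary that is positive at zero, these posteriors contract at an almost parametric rate. On every interval $[t_0,T]$ with $t_0>0$, the uniform error is at most $(\log n)^Cn^{-1/2}$, for any fixed prior volatility. In density estimation a Brownian prior gives only $n^{-1/4}$ (van der Vaart and van Zanten 2008; Castillo 2008). We know of no earlier consistency theorem for a nonparametric posterior in the first-exit problem.

The proof selects the interval on which $F_b$ fits the sample worst and moves $b$ slightly on that interval. The resulting likelihood ratio is monotone on the interval and monotone after it. Extremality then gives all first-order terms the same sign, so a bad fit implies a large gain in posterior density. A shift identity shows that such a gain is improbable.

Several ingredients have precedents. Total positivity goes back to Karlin and McGregor (1959) and Karlin (1968), and Klump (2022) applied stochastic orders to the inverse problem. Paninski et al. (2004) used log-concavity for first-passage likelihoods. Our extremal interval is an excess-mass interval in the sense of Müller and Sawitzki (1991). The final step from $F_b$ to $b$ uses the time reversal behind the optimal stopping representation of Ekström and Janson (2016).

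Section 2 states the results. Section 3 studies exact likelihood ratios, and Sect. 4 constructs the perturbations. Sections 5 and 6 prove contraction for the exit distribution and for the boundary.

## 2 Bayes estimator

Let $\Pi_0$ be the law of $b=b(0)+\sigma B$. Here $\sigma>0$, $B$ is a Brownian motion, and $b(0)$ is independent of $B$ with values in a compact subset of $[\beta,\infty)$, $\beta>0$. We allow every prior $\Pi$ such that, for some constant $C$,

$$\exp\{-C(1+\|b\|_\infty)^C\}\le \frac{d\Pi}{d\Pi_0}(b)\le C.\tag{3}$$

By the formulas of Girsanov and Itô, this includes the Ornstein–Uhlenbeck priors $db=-\theta(b-m)\,dt+\sigma\,dB$, $\theta\ge0$, with the same initial law.

The posterior is the conditional law of $b$ given the exit times $\tau_1,\dots,\tau_n$ of Brownian motions $W_1,\dots,W_n$, independent of each other and of $b$. The Bayes estimator $\bar b_n$ is its mean. We study both under $P_0$, the law of an i.i.d. sample from a fixed distribution $F_0$. We assume that $F_0(0)=0$, that $0<F_0(t)<1$ for $0<t\le T$, and that $F_0$ has a density on $(0,T]$ with

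$$cF_0\le f_0\le CF_0\,(\log(e/F_0))^{C}\tag{4}$$

for some $c,C>0$. Lemma 1 below shows that the posterior is uniquely defined $P_0$-almost surely.

**Theorem 1** *Assume (3) and (4). For every $q$ there is a $C$ such that, with $P_0$-probability tending to one, the event*

$$\sup_{I}\Big|\sqrt{F_b(I)}-\sqrt{F_0(I)}\Big|\le\frac{(\log n)^C}{\sqrt n}\tag{5}$$

*has posterior probability at least $1-\exp\{-(\log n)^q\}$. The supremum runs over all intervals $I\subset[0,T]$.*

**Theorem 2** *Assume (3), and let $F_0=F_{b_0}$ with $b_0$ Lipschitz and $b_0(0)>0$. Then (4) holds, and the conclusion of Theorem 1 also holds for the event*

$$|b(t)-b_0(t)|\le(\log n)^C\,\delta(t)\quad\text{for all }t\in[0,T],\qquad \delta(t)=\frac1{\sqrt{1+nF_0(t)}}.\tag{6}$$

*Moreover, $\bar b_n$ satisfies (6) with $P_0$-probability tending to one.*

The prior of $b(0)$ need not cover $b_0(0)$. The rate cannot be improved beyond logarithms.

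**Proposition 1** *Let $b_0$ be as in Theorem 2, and let $t=t_n\le T$ satisfy $F_0(t)\ge1/n$. There are 1-Lipschitz functions $h_n$ with $h_n(0)=0$ and $|h_n(t)|\ge(\log n)^{-C}\delta(t)$ such that the total variation distance between the sample laws under $b_0$ and $b_0+h_n$ tends to zero.*

We take $\Pi=\Pi_0$ until the end of Sect. 6. Fix $q\ge2$, let $n$ be large, and put

$$L=\log n,\qquad\Lambda=L^q,\qquad\psi(t)=F_0(t)+1/n .$$

We write $A\lesssim B$ if $A\le L^CB$, and $A\asymp B$ if also $B\lesssim A$. **These symbols hide powers of $\log n$.** We write $A\preceq B$ if $A\lesssim B+1/n$. Constants may change from line to line. They depend only on $F_0$, the prior, $T$, $q$ and the constants in the hypotheses at hand. Terms of order $e^{-8\Lambda}$ are smaller than every power of $1/n$, and we call them negligible.

By (4), $\psi'\lesssim\psi$, and $\log(1/F_0(t))$ grows at least like a negative power of $t$ as $t\downarrow0$. Hence there is a negative power $t_1$ of $L$ with

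$$F_0(t_1)\le n^{-2},\qquad \psi(t)\le2\psi(s)\quad\text{for }0\le t-s\le t_1 .$$

Let $F_n$ be the empirical distribution. With $P_0$-probability tending to one, the finite observations lie in $(t_1,T-n^{-3})$ and are at least $2n^{-3}$ apart. By Bernstein's inequality and a union bound, we may also assume that

$$|F_n(I)-F_0(I)|\lesssim\sqrt{F_0(I)/n}+1/n\quad\text{for all intervals }I.\tag{7}$$

We consider only such samples. For them $F_n\{\infty\}$ is bounded away from zero, and by (4)

$$F_n(s,t]+\tfrac1n\asymp F_0(s,t]+\tfrac1n\asymp\psi(t)(t-s)+\tfrac1n,\qquad 0\le s\le t\le T.\tag{8}$$

**Lemma 1** *$P_0$ is absolutely continuous with respect to the Bayesian marginal law of the sample. On the samples just described, its density is at most $e^{CnL}$.*

*Proof* Let $g$ be small. Fix a sample whose finite entries lie in $(2g,T-g)$ and are at least $2g$ apart. Put $s_i=\tau_i-3g/4$ for these entries and $s_i=T$ for the others. Let $s(t)$ be the first of the times $s_i$ and $T$ that is at least $t$. Condition on $b(0)$. For a small constant $\kappa$, require:

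- $W_i(t)\le b(0)-2\kappa\sqrt{g+s_i-t}$ on $[0,s_i]$, and $W_i(s_i)\ge b(0)-3\kappa\sqrt g$;
- $b(t)\ge b(0)-\kappa\sqrt{g+s(t)-t}$ outside the intervals $(s_i,s_i+g]$, and $|b(s_i)-b(0)|\le\kappa\sqrt g/4$;
- $|b-b(0)|\le\kappa\sqrt g/2$ on $[s_i,s_i+g]$ for each finite entry.

These conditions prevent $W_i$ from exiting before $s_i$. The first two concern at most $2n+1$ path segments. By scaling and the Markov property, each segment costs a constant factor per dyadic time scale, so it has probability at least $g^C$.

Consider the joint event that the third condition holds and $W_i$ exits in $dt$. Given the positions at time $s_i$, it has probability at least $c\,dt/g$ for $t\in[s_i+g/2,s_i+g]$. This follows from scaling and the positivity of the exit density of planar Brownian motion from a polygon.

Thus, near the given sample, the marginal law dominates $g^{Cn}$ times Lebesgue measure in the finite entries. Letting $g\downarrow0$ gives the first claim. Since $f_0$ is bounded, $g=n^{-3}$ gives the second. □

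## 3 Exact likelihood ratios

Let $h(0)=0$ and $h'\in L^2$. By the Cameron–Martin formula,

$$Z_{b,h}(t):=\frac{dF_{b+h}}{dF_b}(t)=\mathbb E(\mathcal E_h\mid\tau_b=t),\qquad \mathcal E_h=\exp\Big\{-\int_0^Th'\,dW-\frac12\int_0^Th'^2\Big\}.\tag{9}$$

The integrals may be stopped at $\tau_b$. We use the version of $Z_{b,h}$ given by limits of ratios over dyadic intervals. Inequalities between the two measures on an interval then hold pointwise wherever the limit exists. For finitely many fixed $h$, this almost surely includes all $\tau_i$.

Two comparisons will be used often. If $b_1\le b_2$, then $F_{b_1}(0,t]\ge F_{b_2}(0,t]$. If also $b_1=b_2$ on $[u,T]$, then $F_{b_1}\le F_{b_2}$ as measures on $(u,\infty]$. We call $\partial_xH_b(t,x)$ the survivor density.

**Lemma 2**

(a) *If $h=0$ on $[0,s]$ and $\|h'\|_2\le1/\Lambda$, then for every Borel set $A$,*
$$|F_{b+h}(A)-F_b(A)|\le C\sqrt\Lambda\,\|h'\|_2\,F_b(A\cap(s,\infty])+e^{-10\Lambda}.$$

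(b) *Let $h$ be constant on $[u,T]$. On $(u,\infty]$, the ratio $Z_{b,h}$ is nondecreasing if $h\le h(u)$ everywhere, and nonincreasing if $h\ge h(u)$ everywhere.*

(c) *The survivor density is log-concave in $x$, and $P(\tau_{b+\theta h}>t)$ is log-concave in $\theta$.*

*Proof* For (a), truncate the Gaussian integral in (9) at $10\sqrt\Lambda$ standard deviations. Part (c) follows from Prékopa (1973) by time discretization.

For (b), we first note the following fact.

(∗) If the starting point and the boundary are lowered, the ratio of the new survivor density to the old one is nonincreasing in $x$.

For killing at finitely many times, this ordering is preserved by each killing. It is preserved by each Gaussian convolution because the kernel is totally positive (Karlin 1968). It persists in the limit of continuous killing.

Let $h\le h(u)$. The law $F_{b+h}$ is the exit law from the starting point $-h(u)\le0$ over the boundary $b+h-h(u)\le b$, which equals $b$ after $u$. By (∗),

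$$Z_{b,h}(t)=\mathbb E\big(\zeta(W(u))\mid\tau_b=t\big),\quad t>u,\qquad \zeta(x)=\mathbb E(\mathcal E_h\mid W(u)=x,\tau_b>u),\tag{10}$$

with $\zeta$ nonincreasing. Now start independent paths at time $u$ from $x<y$. If the lower one exits first, the two paths have met. Exchanging them at their first meeting gives
$$P_x(\tau\in A)P_y(\tau\in A')\le P_y(\tau\in A)P_x(\tau\in A')\quad\text{for }A<A' .$$
So $W(u)$ given $\tau_b=t$ is stochastically decreasing in $t$, and (10) is nondecreasing. The other case follows by exchanging $b$ and $b+h$. □

The *ramp* on $[s_1,s_2]$ is the function that is $0$ before $s_1$, $1$ after $s_2$, and linear in between. Let $\mathcal H$ consist of the functions $\pm a\rho$ and $\pm a(\rho_1-\rho_2)$, where the ramps have endpoints in $n^{-100}\mathbb Z$ and the *height* $a\in[n^{-3},1]$ is a power of $2$. Define

$$\pi_b(h)=-\frac1{\sigma^2}\int h'\,db-\frac1{2\sigma^2}\int h'^2,\qquad \mathcal L_b(h)=\pi_b(h)+\sum_{i=1}^n\log Z_{b,h}(\tau_i).$$

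**Lemma 3** *There is a negative power $t_2\le t_1$ of $L$, with $\Lambda\sqrt{t_2}<\beta/4$, for which the following holds. With $P_0$-probability tending to one, the posterior gives probability at least $1-4e^{-\Lambda}$ to the event that*

$$|b(t)-b(s)|\le n|t-s|^{1/3}\ \text{ for all }s,t,\qquad F_b\{\infty\}\ge e^{-\Lambda},\qquad \min_{[0,t_2]}b\ge\beta/2,\tag{11}$$

$$\mathcal L_b(h)\le2\Lambda\quad\text{for all }h\in\mathcal H.\tag{12}$$

*Proof* By Fernique's theorem, the first condition fails with prior probability at most $Ce^{-cn^2}$. Under the joint law, the probability that the second fails while $F_n\{\infty\}\ge c$ is at most $2^ne^{-cn\Lambda}$. By Lemma 1 and Markov's inequality, both posterior failure probabilities are below $e^{-n}$ with $P_0$-probability tending to one. Note that the second condition implies $b\ge-\sqrt{2T\Lambda}$.

For the third condition, fix $b(0)$, the values of $b$ on $[t_1,T]$, and all $W_i$. Then $b$ is a Brownian bridge on $[0,t_1]$. The event $\{\min\tau_i>t_1\}$ is increasing in this bridge, and on it the sample does not depend on the bridge. Increasing functions of a Gaussian process with nonnegative covariances are positively correlated (Pitt 1982). So conditioning on the sample can only reduce the probability that $\min_{[0,t_2]}b<\beta/2$. If $b(t_1)\ge-\sqrt{2T\Lambda}$, this probability is at most $e^{-\Lambda}$ for a suitable $t_2$.

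For (12), tilt the joint law by $e^{\pi_b(h)}\prod_i\mathcal E_h(W_i)$. Under the tilted law, $(b+h,W_1+h,\dots,W_n+h)$ has the original distribution. A common shift changes no exit time, so the tilt preserves the law of the sample. By (9),
$$\mathbb E\big(e^{\mathcal L_b(h)}\mid\tau_1,\dots,\tau_n\big)=1 .$$
Apply Markov's inequality and $|\mathcal H|\le n^C$. □

The estimates that follow are deterministic in $b$ and the sample. Call a Brownian path *regular* if $|W(t)-W(s)|\le\Lambda\sqrt d$ whenever $s,t\le T+1$, $|t-s|\le d$ and $d\ge n^{-2}$. Irregular paths have probability at most $e^{-10\Lambda}$. We work with multiples of the exit law,

$$\nu=\lambda F_b,\qquad G(t,x)=\lambda P(\tau_b>t,\,W(t)>x),\qquad 0<\lambda\le e^\Lambda,$$

and denote the upper edge of the survivors by $z(s)=\inf\{x\mid G(s,x)\le n^{-2}\}$. The next lemma says that steady absorption in the past keeps many survivors near this edge.

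**Lemma 4** *Let $\nu(s,\infty]\asymp1$ and $1/n\le p\le\nu(s,\infty]/3$. Suppose that $\psi(s)(s-t)\lesssim\nu(t,s]+p$ for all $t\le s$. Put $y=\sqrt{p/(\psi(s)+p)}$.*

(a) *$G(s,z(s)-L^Cy)\ge2p$.*

(b) *If $0\le t-s\lesssim y^2$ and $\nu(s,t]\le p$, then $b\ge z(s)-L^Cy$ on $[s,t]$.*

*Proof* Put $d=t_1/2$. Choose $\alpha\asymp\psi(s)$ with $\alpha\le\psi(s)$ so small that $4\alpha d\le\nu(s,\infty]$ and $2\alpha(s-t)\le\nu(t,s]+p$ for all $t\le s$. If $p>\alpha d$, then $y\asymp1$, and (a) holds because regular paths are bounded by $\Lambda\sqrt T$. So let $p\le\alpha d$, which forces $s\ge t_1$.

We use a gradient estimate of Bernstein type. Let $v=-G_x$ and
$$U(t,x)=G(t,x)-\nu(t,s]-p+\alpha(s-t).$$
On $\{x<b(t)\}$ the function $v$ is positive and solves the heat equation. By (2), $U_t-\frac12U_{xx}=-\alpha$ there. On the set $\mathcal K=\{s-d\le t\le s,\ 0\le U\le\alpha d\}$ we have

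$$G\ge p/2,\qquad G\ge U+\alpha(s-t),\qquad \nu(t,\infty]-G\ge2\alpha d .$$

In particular, $\mathcal K$ is a compact subset of $\{x<b(t)\}$.

By Lemma 2(c), $v$ is a concave function of $G$ for fixed $t$. Its maximum is $\gtrsim\nu(t,\infty]$, since regular paths are bounded. Therefore $v\gtrsim\min(G,\nu(t,\infty]-G)$. This gives $v\gtrsim\alpha d$ at the points of $\mathcal K$ with $t=s-d$ or $U=\alpha d$. Hence, for some $\kappa\asymp\alpha$ with $\kappa\le\alpha$, the function $Q=v^2-\kappa U$ is nonnegative at these points. It is also nonnegative where $U=0$.

At a negative minimum of $Q$ on $\mathcal K$ we would have $Q_x=0$, that is $v_x=-\kappa/2$. Then
$$0\ge Q_t-\tfrac12Q_{xx}=-v_x^2+\kappa\alpha>0,$$
which is impossible. So $Q\ge0$, and $v(s,x)^2\ge\kappa p$ where $G(s,x)=2p$. By concavity, $v/G\gtrsim\sqrt{\psi(s)/p}$ wherever $0<G(s,x)\le2p$. Integrating between the levels $2p$ and $n^{-2}$ gives (a).

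If (b) failed for a large $C$, every regular path counted in (a) would exit by time $t$. This contradicts $\nu(s,t]\le p$. □

## 4 Local perturbations

Call $b$ *admissible* if it satisfies (11) with $n$, $e^{-\Lambda}$, $\beta/2$ replaced by $n^2$, $e^{-2\Lambda}$, $\beta/4$. No regular path exits an admissible boundary before $t_2$. Say that $s\in[0,T]$ is of *type $+1$* for $\nu$ if

$$F_n(t,s]\preceq\nu(t,s]\quad(0\le t\le s),\qquad \nu(s,t]\preceq F_n(s,t]\quad(s\le t\le T).$$

It is of *type $-1$* if both relations hold with $F_n$ and $\nu$ exchanged. We show that the boundary can be lowered cheaply near a point of type $+1$, and raised cheaply near a point of type $-1$.

**Proposition 2** *Let $b$ be admissible, and let $s$ be of type $\epsilon$ with $\nu(s,\infty]\asymp1$. For a sufficiently large $C$, suppose that*

$$(F_n+\nu)(s,T]\ge L^C/n\tag{13}$$

*and that $a\le L^{-C}(n\psi(s))^{-1/2}$ is a height. Then there are a function $h=-\epsilon a\rho\in\mathcal H$ and intervals $K\subset K^+\subset[0,T]$, where $K$ contains $s$ and the sloping part of $\rho$, with the following properties. Write $Z=Z_{b,h}$, $\nu'=\lambda F_{b+h}$ and $D(t)=\nu'(0,t]-\nu(0,t]$.*

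(i) *$F_n(K)+\nu(K^+)+\nu'(K^+)\lesssim1/n$, and $\pi_b(h)+\sum_{\tau_i\in K}\log Z(\tau_i)\ge-L^C$.*

(ii) *To the right of $K$, $\epsilon Z$ is nonincreasing and $Z\ge3/4$. To the right of $K^+$, $|Z-1|\le1/4$. With $x=\nu(s,t]+1/n$,*
$$|D(t)|\lesssim a\sqrt{x(\psi(s)+x)}\quad(t\ge\sup K),\qquad |Z(t)-1|\lesssim a\sqrt{1+\psi(s)/x}\quad(t>\sup K^+).$$

(iii) *Let $x\le\nu(s,\infty]/8$, and suppose that $F_n(J)\lesssim\nu(J)+x$ for all intervals $J\subset[0,T]$. There is a $C'$ such that, if $x\ge L^{C'}/n$, then for $\sup K<t\le T$,*
$$\epsilon D(t)\gtrsim a\sqrt{x(\psi(s)+x)}\quad\text{if }\nu(s,t]=x,$$
$$\epsilon(Z(t)-1)\gtrsim a\sqrt{1+\psi(s)/x}\quad\text{if }\nu(s,t]\le L^{-C'}x.$$

*The implied constants do not depend on $a$.*

*Proof* Put $r=t_2/(2n\psi(s))$. Then $a/\sqrt r$ is below any prescribed negative power of $L$.

*Step 1: the ramp for $\epsilon=1$.* By (8) and (13), $s+r\le T$. We find $s_1\le s$ with $(F_n+\nu)[s_1,s+r]\lesssim1/n$ and

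$$b(t)\ge b(s_1)-L^C\sqrt r\quad\text{on }[s_1,s_1+r].\tag{14}$$

If $\nu(0,s]\le1/n$, then $\psi(s)\lesssim1/n$ and $r\asymp1$. Since $b\ge-2\sqrt{T\Lambda}$, we can take $s_1=0$.

Otherwise choose $s_0$ with $\nu(s_0,s]=1/n$. By the type of $s$ and (8), we have $s-s_0\lesssim r$, $\psi(s_0)\asymp\psi(s)$ and $p:=\nu(s_0,s+r]\lesssim1/n$. Lemma 4(b) at $s_0$ gives $b\ge z(s_0)-L^C\sqrt r$ on $[s_0,s+r]$. Some regular path with $W(s_0)\le z(s_0)$ exits at a time $s_1\in(s_0,s]$. Then $b(s_1)\le z(s_0)+L^C\sqrt r$, and (14) follows.

Let $\rho$ be the ramp on $[s_1,s_2]$ with $s_2=s_1+r$, and let $K=[s_1,s+r]$. By (14), $\pi_b(h)\ge-1$. For $s_1<t\le s_2$, (9) and $W(s_1)\le b(s_1)$ give

$$\log Z(t)\ge\frac a{s_2-s_1}\Big(b(t)-b(s_1)-\frac a2\Big)\ge-1.\tag{15}$$

Put $m=2\nu(s,s+r]+2/n$. Let $K^+$ extend $K$ up to the first $t$ with $\nu(s,t]=m$, or up to $T$ if there is none.

*Step 2: the ramp for $\epsilon=-1$.* Here the ramp must avoid the observations. Put $m=2/n$. By (13) there are $s<s_0<s_3\le T$ with $\nu(s,s_0]=1/n$ and $\nu(s,s_3]=m$. Let $K=K^+=[(s-r)^+,s_3]$. By the type of $s$, $(F_n+\nu)(K)\lesssim1/n$. Thus $K$ contains fewer than $k$ observations, for some integer $k\lesssim1$.

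Some regular path exits at a time $t^*\in(s,s_0]$, and $t^*\ge t_2\ge2r$. Put
$$V=3\Lambda/\sqrt r,\qquad \chi(t)=b(t)-b(t^*)+V(t^*-t).$$
Since $b$ lies above that path, $\chi\ge2\Lambda\sqrt r$ on $[0,t^*-r]$. Also $\chi(t^*)=0$. The first times at which $\chi$ hits the levels $j\sqrt r/k$, $j=k,\dots,0$, bound $k$ disjoint open subintervals of $K$. One of these, say $(s_1,s_2)$, contains no observation. Let $\rho$ be its ramp and $\ell=s_2-s_1$. Then

$$\pi_b(h)=\frac a{\sigma^2}\Big(\frac{\sqrt r/k-a/2}{\ell}-V\Big).\tag{16}$$

On $[0,s_2]$ the boundary lies above the line $l(t)=b(s_2)-V(s_2-t)$. Moreover $l(0)\le\Lambda\sqrt{t^*}+\sqrt r-Vt^*<0$.

Given $W(s_2)=x$ and $\tau_b>s_2$, the density of $W(s_1)$ is proportional to a product of two survivor densities. One runs forward from time $0$ and the other backward from $s_2$. By (∗), $W(s_1)$ decreases stochastically when $b$ is replaced by $l$ and the starting point is moved just below $l(0)$. As both endpoints approach $l$, the resulting bridge becomes $l$ minus a Brownian excursion. The mean of this excursion at $s_1$ is at most $\sqrt{3\ell}$.

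Apply Jensen's inequality to $\zeta(x)$ in (10), let $x\uparrow b(s_2)$, and recall that $\zeta$ is nonincreasing. We obtain

$$\log Z\ge-aV-a\sqrt{3/\ell}-a^2/(2\ell)\quad\text{on }(s_2,\infty].$$

Together with (16) and the smallness of $a/\sqrt r$, this gives

$$\pi_b(h)+\sum_{\tau_i\in K}\log Z(\tau_i)\ge\frac{a\sqrt r}{2\sigma^2k\ell}-ka\sqrt{\frac3\ell}-(k+\sigma^{-2})aV\ge-1,$$

where the last step minimizes over $\ell$. In words, the gain in the prior pays for a very short ramp.

In both steps the endpoints must be rounded to the grid. Either $\ell\gtrsim r$, or $b$ falls by at least $\sqrt r/(2k)$ along the ramp. So all ramps have length at least $n^{-8}$, and at least $n^{-5}$ under (11). Rounding inwards changes the values of $b$ and $l$ by at most $n^{-30}$, and the bounds above by $o(1)$.

*Step 3: upper bounds.* Lemma 2(b) gives the monotonicity of $Z$ after $s_2$, and clearly $\epsilon D\ge0$. Either $s_1\ge t_2/2$, or $\rho$ starts at zero and has length $\asymp1$. In both cases $\rho$ lies below a ramp on some $[0,d]$ with $d\asymp1$. Comparison and Lemma 2(a) give $|Z(\infty)-1|\lesssim a$.

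Let $\epsilon=1$ and $d=r,2r,4r,\dots$. On $(s_1+d,s_1+2d]$, the measure $\nu'$ is at most the one obtained with the slower ramp on $[s_1,s_1+d]$. Apply Lemma 2(a) to these ramps, and to $\rho$ itself on $(s_1,s_2]$. This gives
$$D(t)\lesssim\sum_d\frac a{\sqrt d}\,\nu\big(s_1,(s_1+2d)\wedge t\big]$$
up to a negligible term. Each mass in the sum is $\lesssim x$. By the type of $s$, it is also $\lesssim\psi(s)d$ when $2d\le t_1$. So each of the $O(L)$ terms is $\lesssim a\sqrt{\psi(s)x}+ax$.

For $\epsilon=-1$, compare with the earlier ramp on $[s_1-d,s_1]$, where $d=\min(x/\psi(s),t_2/2)$. By Lemma 2(a) and the type of $s$,
$$|D(t)|\lesssim ad^{-1/2}(\psi(s)d+x)\lesssim a\sqrt{\psi(s)x}+ax .$$

This proves the bound on $D$, and with it $\nu'(K^+)\lesssim1/n$. For $t>s_2$, monotonicity gives
$$\epsilon(Z(\infty)-1)\le\epsilon(Z(t)-1)\le\epsilon D(t)/\nu(s_2,t].$$
For finite $t$ to the right of $K^+$ we have $\nu(s_2,t]\ge\nu(s,t]/2\ge1/n$, so (ii) follows. For $\epsilon=1$ we also get $Z\ge3/4$ on all of $(s_2,\infty]$. With (15), this completes (i).

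*Step 4: lower bounds.* Choose $u$ with $\nu(s,u]=x$. If necessary, first continue $b$ steeply downwards on $[T,T+n^{-2}]$, which changes nothing on $[0,T]$. Put $y=\sqrt{x/(\psi(s)+x)}$. By (8), (i) and the hypothesis of (iii), $\psi(s_1)\asymp\psi(s)$ and $u-s_1\lesssim y^2$. Lemma 4(b), with $p=2x$, gives $b\ge z(s_1)-L^Cy$ on $[s_1,u]$.

Let $\Gamma(\theta)=\lambda P(\tau_{b+\theta\rho}>u)$, and let $\theta_0=L^Cy\ge a$ with $C$ large. A regular path with $W(s_1)\le z(s_1)$ cannot reach $b+\theta_0$ on $[s_2,u]$. Hence
$$\Gamma(\theta_0)\ge\nu(s_2,\infty]-2n^{-2}\ge\Gamma(0)+x/2 .$$
Since $\Gamma$ is log-concave and $\Gamma(0)\asymp1$, both $\Gamma(a)-\Gamma(0)$ and $\Gamma(0)-\Gamma(-a)$ are $\gtrsim ax/y$. This is the bound on $\epsilon D(u)$.

If $\nu(s,t]\le L^{-C'}x$ with $C'$ large, then (ii) gives $|D(t)|\le|D(u)|/2$. By monotonicity, $\epsilon(Z(t)-1)$ is at least its $\nu$-average over $(t,u]$. This average is at least $|D(u)|/(2x)$. □

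If $b$ satisfies (11), the proof shows that $b+h$ is admissible. By (i) and (ii), $\nu'(J)+1/n\asymp\nu(J)+1/n$ for every interval $J$. Types are therefore preserved, and the proposition can be applied a second time.

## 5 Exit distribution

*Proof of Theorem 1 for $\Pi_0$* Let $b$ satisfy (11) and (12). We use (12) in the following way. Suppose that $h\in\mathcal H$ and a function $g$ with $|g|\le\log2$ satisfy

$$\mathcal L_b(h)\ge\sum_ig(\tau_i)-L^C,\qquad\int|Z_{b,h}-e^g|\,d\nu+\int(e^g-1)^2\,d\nu\lesssim\frac1n.\tag{17}$$

Since $g\ge e^g-1-(e^g-1)^2$ and $\int(Z_{b,h}-1)\,d\nu=0$, we have $\int g\,d\nu\ge-L^C/n$. Hence

$$\int g\,d(F_n-\nu)\lesssim\frac1n.\tag{18}$$

*Step 1: the distribution function.* We show that

$$\sup_{t\le T}|F_b(0,t]-F_n(0,t]|\lesssim n^{-1/2}.\tag{19}$$

Let $\epsilon=\pm1$ and $\eta=L^{C_*}n^{-1/2}$. The constants below do not depend on $C_*$. Among the sets $J=[t,\infty]$ and $J=(t,\infty]$ with $0\le t\le T$, let $I$ maximize
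$$R(J)=\epsilon\big(\log F_n(J)-(1+\epsilon\eta)\log F_b(J)\big).$$
We claim that $R(I)\le R(\{\infty\})+\eta$. If this holds for both signs, then $\log(F_n(J)/F_b(J))$ stays within $\eta(1+\Lambda)$ of a constant. It vanishes for $J=[0,\infty]$, so (19) follows.

Suppose the claim is false. Let $s$ be the left end of $I$. Choose $\lambda$ so that $\nu(I)=F_n(I)=:X$, and put $\mu=\epsilon(F_n-\nu)$. Maximality says that
$$\epsilon F_n(J)/X\le\epsilon\,(\nu(J)/X)^{1+\epsilon\eta}$$
for all sets $J$ as above. It follows that $s$ is of type $\epsilon$. Since $\epsilon(w-w^{1+\epsilon\eta})\ge\eta w(1-w)$ on $[0,1]$, it also follows that

$$\mu(A)\ge\eta\,\nu(A)(1-\nu(A)/X)\quad\text{for every initial segment }A\text{ of }I.\tag{20}$$

The failure of the claim gives in addition

$$\mu(I\cap[0,T])\ge\eta\,\nu\{\infty\}/2.\tag{21}$$

Either $\nu(s,T]\ge X/2$, or the right side of (21) is at least $\eta X/4$. So (13) holds.

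Apply Proposition 2 with $a\asymp n^{-1/2}$. Put $g=0$ to the left of $I$, $g=\epsilon\log2$ on $K\cap I$, and $g=\log(Z\wedge2)$ to the right of $K$. Parts (i) and (ii) give (17). On $I$ the function $\epsilon g$ is nonincreasing. Up to an additive constant, it is therefore a positive mixture of indicators of initial segments. The constant does not matter, because $\mu(I)=0$.

The hypothesis of (iii) is trivial for $x\asymp1$. Let $C'$ be the constant for $x=X/8$. There are two cases.

If $\nu(s,T]\le L^{-C'}X/8$, then (iii) gives $\epsilon g\gtrsim a$ on $I\cap[0,T]$, while $\epsilon g(\infty)\le0$. By (20) and (21), $\int\epsilon g\,d\mu\gtrsim\eta a$.

Otherwise choose $u\le T$ with $\nu(s,u]=L^{-C'}X/8$, and put $A_0=I\cap[0,u]$. Part (iii), now with $x=\nu(A_0)$, gives $\epsilon D(u)\gtrsim a$. By (20), every initial segment $A$ satisfies $\mu(A)\ge0$ and
$$\mu(A)\ge\eta\big(\nu(A\cap A_0)-\nu(A)\nu(A_0)/X\big).$$
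Integrating over level sets, we get
$$2\int\epsilon g\,d\mu\ge\int_I\epsilon e^g\,d\mu\ge\eta\epsilon\Big(\int_{A_0}e^g\,d\nu-\frac{\nu(A_0)}X\int_Ie^g\,d\nu\Big)\ge\eta\Big(\epsilon D(u)-\frac{L^C}n\Big)\gtrsim\eta a .$$

In both cases (18) gives $\eta\lesssim n^{-1/2}$. This is a contradiction for large $C_*$.

*Step 2: all intervals.* Let $\Delta$ be the least number such that

$$|F_n(J)-F_b(J)|\le\Delta\sqrt{F_b(J)+\Delta^2}\quad\text{for all intervals }J\subset[0,T].\tag{22}$$

In view of (7), it suffices to prove $\Delta\lesssim n^{-1/2}$. Suppose that $\Delta\ge L^{C_*}n^{-1/2}$, with a new large constant $C_*$.

Equality holds in (22) for some interval $I$, with endpoints $s\le s'$. Let $\epsilon$ be the sign of $F_n(I)-F_b(I)$, and put

$$p=F_b(I)+\Delta^2,\qquad\lambda=1+\frac{\epsilon\Delta}{2\sqrt p}\in\big[\tfrac12,\tfrac32\big],\qquad\mu=\epsilon(F_n-\nu).$$

By (19), $\Delta\sqrt p\lesssim n^{-1/2}$. So $p$ is below any prescribed negative power of $L$ when $C_*$ is large.

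The function $x\mapsto\Delta\sqrt{x+\Delta^2}-\Delta x/(2\sqrt p)$ is largest at $x=F_b(I)$. Hence $I$ maximizes $\mu$ among the subintervals of $[0,T]$, and $\mu(I)\ge\Delta\sqrt p/2$. Consequently

$$\mu\ge0\text{ on initial and final segments of }I,\qquad\mu\le0\text{ on intervals adjacent to }I.\tag{23}$$

By (19), the second statement also holds for the adjacent interval that includes $\infty$.

From (22) we have $F_b(J)\le2F_n(J)+2\Delta^2$ and $F_n(J)\le2F_b(J)+\Delta^2$. The larger of $F_n(I)$ and $F_b(I)$ is at least $\Delta^2$. Thus, for $J\supset I$, we have $F_b(J)\le4F_n(J)$ if $\epsilon=1$, and $F_n(J)\le4F_b(J)$ if $\epsilon=-1$. Together with (23), this shows that $s$ is of type $\epsilon$ and $s'$ is of type $-\epsilon$.

Put $\Psi=\psi(s)+p$, so that $\psi(s')\lesssim\Psi$. Take a sufficiently small height $a\asymp(n\Psi)^{-1/2}$. Apply Proposition 2 to $b$ at $s$, obtaining $h_1,Z_1,K_1,K_1^+$. Apply it again to $b+h_1$ at $s'$, obtaining $h_2,Z_2,K_2,K_2^+$. If (13) fails at $s'$, take instead $h_2=0$ and $K_2=K_2^+=[s',T]$. Since $(F_n+\nu)(I)\ge\Delta^2/2$, the intervals $K_1$ and $K_2$ are disjoint.

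Let $h=h_1+h_2$. Then $Z:=Z_{b,h}=Z_1Z_2$ and $\pi_b(h)=\pi_b(h_1)+\pi_{b+h_1}(h_2)$. The ratio $Z$ has the following shape.

- Between $K_1$ and $K_2$, $\epsilon(Z-1)$ is nonincreasing. By (iii) with $x=2L^{C'}p$, it is $\gtrsim a\sqrt{\Psi/p}$.
- To the right of $K_2$, $\epsilon(Z-1)$ is nondecreasing and nonpositive. This follows from Lemma 2(b) and comparison, since $\epsilon h\le0$ and $h$ has returned to zero. If $h_2=0$, the region is just $\{\infty\}$ and comparison suffices.

Put $g=\log(Z\wedge2)$ outside $K_1\cup K_2$. Extend it to these two intervals, with $|g|\le\log2$, so that:

- $g=0$ to the left of $I$;
- $\epsilon g$ is nonincreasing and $\gtrsim a\sqrt{\Psi/p}$ on $I$;
- $\epsilon g$ is nondecreasing and nonpositive to the right of $I$.

Decomposing into level sets and using (23), we obtain

$$\int g\,d(F_n-\nu)=\int\epsilon g\,d\mu\ge\mu(I)\inf_I\epsilon g\gtrsim\Delta a\sqrt\Psi\asymp\frac\Delta{\sqrt n}.\tag{24}$$

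It remains to check (17). Its first part follows from (i) and from $Z_1\ge3/4$ on $K_2$. The set $K_1^+\cup K_2^+$ has mass $\lesssim1/n$ under both $\nu$ and $\lambda F_{b+h}$, and $e^g=Z$ outside it. Split the complement of this set according to whether $t$ belongs to $A=\{t>s'\mid\nu(s',t]\ge p\}$.

Outside $A$, the bounds in (ii) give $\int(Z-1)^2d\nu\lesssim a^2\Psi$. On $A$ they give $|Z-1|\lesssim a\sqrt{\Psi/p}$. Since $Z-1$ has constant sign to the right of $K_2$, (ii) also gives
$$\int_A|Z-1|\,d\nu\le\lambda\big|(F_{b+h}-F_b)(0,\sup K_2]\big|\lesssim a\sqrt{p\Psi}.$$
So $A$ also contributes $\lesssim a^2\Psi\lesssim1/n$, and (17) holds.

Now (18) and (24) give $\Delta\lesssim n^{-1/2}$, a contradiction for large $C_*$. □

## 6 Boundary

A narrow upward spike of $b$ hardly affects $F_b$, so (5) alone does not control the boundary. We first exclude such spikes. Below, $G_b$ denotes $G$ with $\lambda=1$, and $\delta(t)^2=1/(n\psi(t))$.

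**Lemma 5** *Let $b$ satisfy (11) and (12).*

(a) *If $0\le t-s\lesssim\delta(t)^2$, then $b(t)-b(s)\lesssim\delta(t)$.*

(b) *$\|b\|_\infty\lesssim1$, and $G_b\big(t,\,b(t)-L^C\sqrt{p/\psi(t)}\big)\ge p$ for $2/n\le p\le F_0\{\infty\}/4$.*

*Proof* By Sect. 5, $F_b(J)+1/n\asymp F_n(J)+1/n$ for all intervals $J$.

(a) Let $s_1$ minimize $b$ on $[s,t]$ and put $\ell=t-s_1$. If $\ell<n^{-5}$, use (11). Otherwise round the endpoints to the grid. Let $h_1=-a\rho$, where $\rho$ is the ramp on $[s_1,t]$ and $a\asymp\sqrt\ell$ is a sufficiently small height.

As in (15), $\log Z_{b,h_1}\ge-1$ on $[s_1,t]$. By Lemma 2, $Z_{b,h_1}\ge Z_{b,h_1}(\infty)\ge3/4$ after $t$. Lemma 2(a) also shows that $b+h_1$ is admissible and that every point is of type $-1$ for $F_{b+h_1}$.

Apply Proposition 2 to $b+h_1$, with the same height, at the point $s'$ defined by $F_0(t,s']=L^C/n$. This gives $h_2$ and $K$, and $K$ lies to the right of $t$ if $C$ is large. If $s'$ does not exist or (13) fails, take $h_2=0$ and $K=[t,T]$. Put $h=h_1+h_2$ and $u=\sup K$.

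The interval $[s_1,u]$ contains $\lesssim1$ observations. On $(u,\infty]$, the function $1-Z_{b,h}$ is nonincreasing with values in $[0,1/2]$. Its $F_b$-integral there is at most $F_{b+h}(s_1,u]\lesssim1/n$. By level sets, its $F_n$-integral is also $\lesssim1/n$. With (i) and (12), we conclude that
$$2\Lambda\ge\mathcal L_b(h)\ge\pi_b(h_1)-L^C=\frac a{\sigma^2\ell}\Big(b(t)-b(s_1)-\frac a2\Big)-L^C .$$
Thus $b(t)-b(s)\le b(t)-b(s_1)\lesssim\sqrt\ell\lesssim\delta(t)$.

(b) We already know that $b\ge-\sqrt{2T\Lambda}$. If $F_b(0,t]\le1/n$, then $\delta(t)\asymp1$, and (a) gives $b(t)\lesssim1$. The bound on $G_b$ then holds because regular paths are bounded.

Otherwise choose $s$ with $F_b(s,t]=1/n$. Then $t-s\lesssim\delta(t)^2$ and $\psi(s)\asymp\psi(t)$. Some regular path with $W(s)\le z(s)$ exits in $(s,t]$. So (a) gives $b(t)\le z(s)+L^C\delta(t)\lesssim1$. By Lemma 4(a), survivors of mass $2p$ lie above $z(s)-L^C\sqrt{p/\psi(t)}$ at time $s$. All but $2/n$ of this mass is regular and survives until $t$, which proves the claim. □

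*Proof of Theorem 2 for $\Pi_0$* We first verify (4). Use (9) with the constant boundary $b_0(0)$ and $h=b_0-b_0(0)$. Given exit at $t$, the process $Y=b_0(0)-W$ is a Bessel bridge,
$$dY=dB+\Big(\frac1Y-\frac Y{t-u}\Big)du .$$
The variable $A=\int_0^tY(u)/(t-u)\,du$ has Gaussian tails, uniformly in $t\le T$, and $\int_0^tdu/Y=A-b_0(0)-B(t)$. Since $h'$ is bounded, $\int_0^th'\,dW$ has uniformly bounded exponential moments. So $f_0(t)$ is within constant factors of $t^{-3/2}e^{-b_0(0)^2/(2t)}$. Then $f_0/F_0$ is within constant factors of $t^{-2}$, which gives (4).

Let $b$ satisfy (11) and (12). Lemma 5(a) is trivial for $b_0$, so the proof of Lemma 5(b) applies to $b_0$ as well. Let $t$ maximize $|b-b_0|/\delta$, with maximum $M$. We may assume $M\ge1$. Put $y=M\delta(t)$, and note that $y\lesssim1$. Denote the two boundaries by $b^+$ and $b^-$, so that $b^+(t)-b^-(t)=y$.

Apply Lemma 5(b) with $p=L^{-C}M^2/n$. Either $M\lesssim1$ and we are done, or

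$$G_{b^+}(t,b^-(t))\gtrsim M^2/n.\tag{25}$$

Let $\xi$ be a Brownian motion started at $b^-(t)$. By (2), for either boundary the process
$$H_{b^\pm}(t-d,\xi(d))-\int_{t-d}^t1\{\xi(t-u)>b^\pm(u)\}\,dF_{b^\pm}(u),\qquad 0\le d\le t,$$
is a bounded martingale. Stop it at $\theta=\inf\{d\mid\xi(d)\ge b^+(t-d)\}\wedge t$. The integral for $b^+$ vanishes up to $\theta$.

On $\{\theta<t\}$, the stopped value of $H_{b^+}$ is $F_{b^+}(t-\theta,\infty]$, and that of $H_{b^-}$ is at most $F_{b^-}(t-\theta,\infty]$. On $\{\theta=t\}$ the two values agree. Subtracting, and using (5) and (8), we get

$$G_{b^+}(t,b^-(t))\le\mathbb E\,(F_{b^-}-F_{b^+})(t-\theta,t]\lesssim\sqrt{\psi(t)/n}\;\mathbb E\sqrt\theta+1/n.\tag{26}$$

For $d\le t_1\wedge t$, the choice of $t$ gives $b^+(t-d)-b^-(t)\le3y+Cd$. The formula for a linear boundary then gives $P(\theta>d)\le Cy/\sqrt d$. Hence $\mathbb E\sqrt\theta\lesssim y$, and the right side of (26) is $\lesssim M/n$. Comparison with (25) gives $M\lesssim1$, which is (6). □

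*Proof of Theorems 1 and 2 for general $\Pi$, and for $\bar b_n$* The posterior under $\Pi$ is the posterior under $\Pi_0$, reweighted by $d\Pi/d\Pi_0$. Lemmas 3 and 5(b) with $q=2$, together with (3), show that the normalizing constant is at least $\exp(-L^{C_0})$ for a fixed $C_0$. So reweighting multiplies probabilities by at most $C\exp(L^{C_0})$. Both contraction statements follow by taking $q$ large.

By Lemma 1, the $\Pi_0$-posterior mean of $\|b\|_\infty1\{\|b\|_\infty>n\}$ is at most $e^{-n}$ with $P_0$-probability tending to one. Hence the exceptional set contributes at most $C\exp(L^{C_0})(ne^{-\Lambda}+e^{-n})$ to $\|\bar b_n-b_0\|_\infty$. For large $q$ this is $o(n^{-1/2})$, so $\bar b_n$ satisfies (6). □

*Proof of Proposition 1* Note that $t\ge t_1$. Let $-h$ be the tent of height $a=L^{-C}\delta(t)$ on $[t-t_1,t+t_1]$, restricted to $[0,T]$. It is 1-Lipschitz for large $C$. Put $Z=Z_{b_0,h}$.

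By Lemma 2(a), $|Z-1|\lesssim a$ outside a set that is negligible under both exit laws. Also $Z\le1$ after $t+t_1$, including at $\infty$. Hence Lemma 2(a) gives
$$\int|Z-1|\,dF_0=2\int(Z-1)^+dF_0\lesssim a\psi(t).$$
The squared Hellinger distance between the exit laws is therefore $\lesssim a^2\psi(t)$. This is $o(1/n)$ for large $C$. □

**Remark and Conclusion** Under the priors (3), and for Lipschitz boundaries that are positive at zero, the Bayes estimator needs no tuning with $n$. On $[t_0,T]$ with $t_0>0$, no estimator beats it by more than logarithmic factors in the minimax sense. The weight in (6) cannot be dropped near zero: by Proposition 1 with $F_0(t)=1/n$, no estimator has a polynomial uniform rate on all of $[0,T]$ over a Lipschitz neighbourhood of $b_0$.

Our results concern the exact posterior in continuous time. They do not cover the piecewise linear priors or the sampler of Gür and Pötzelberger (2020). They do show that a persistent bias is not a feature of the exact Ornstein–Uhlenbeck posterior. This is compatible with those authors' suggestion that the bias they saw comes from data augmentation. We have not optimized the power of $\log n$. Whether a bias remains at the scale $n^{-1/2}$, and whether credible sets have their nominal coverage, is not decided here.
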